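# The price of a static quantizer: non-determinism of feedback refinement abstractions of curved control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of abstraction-based synthesis depends on the number of successors of each abstract state-input pair. We ask how far this number can be reduced, under a feedback refinement relation, by optimizing the quantizer. We consider invertible $C^1$ systems satisfying a curvature condition, and sufficiently fine quantizers whose cells have a common scale and boundaries of controlled size. Suppose that all inputs, or more than logarithmically many random inputs, must be available. We prove that near an equilibrium with eigenvalues $\lambda_1,\dots,\lambda_n$, some pair has at least $\prod_i(1+|\lambda_i|)$ successors. This bound is attained within a factor $O(n\log n)$, and it extends from equilibria to trajectories. When the Jacobian is close to the identity, the optimum is of order $2^n$. In that regime two successors suffice if the interface has memory or, provided the input derivative does not vanish, if it may shift the inputs by a bounded multiple of the cell size.

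*Keywords:* abstraction; symbolic model; feedback refinement relation; non-determinism.

## 1 Introduction

Abstraction-based control replaces a continuous system by a symbolic one whose states stand for cells of the state space (Tabuada 2009). The image of a cell usually meets several cells, so the symbolic system is non-deterministic. Every additional successor must be stored and must be guarded against during synthesis.

Which successors are required depends on the control architecture. The *feedback refinement relation* (FRR) of Reissig et al. (2017) connects the abstract controller to the plant through a static quantizer alone. The *memoryless concretization relation* (MCR) of Calbert et al. (2024b) also lets an interface modify the input. The *alternating simulation relation* (ASR) further lets the interface have memory.

Calbert et al. (2024a) organize these relations by their interfaces. In their Section 5, they compare them on one fixed planar cover, where a transition has 4 successors under ASR and 15 under MCR. A designer, however, may choose a different quantizer for each architecture. This suggests the question:

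> *How much non-determinism does the static architecture force, once the quantizer has been optimized?*

Our main result (Theorem 1) is a lower bound for *curved* systems (Definition 4) and *regular* quantizers (Definition 2) of vanishing mesh $\eta$. Near an equilibrium it reads
$$\text{maximal number of successors}\ \ge\ \prod_{i=1}^n(1+|\lambda_i|).$$
The cells may overlap, be non-convex, and be tailored to the dynamics and to the inputs. The bound holds if all inputs are available. It also holds for random inputs whose number grows faster than $\log(1/\eta)$.

We show that this bound is nearly attained (Theorem 2). For Jacobians close to the identity, it separates FRR from ASR and MCR by a factor exponential in $n$ (Theorem 3).

The closest work is that of Weber et al. (2017). They compute the expected number of successors for congruent boxes on a uniform grid, assuming that the image of a cell centre is uniformly distributed, and they optimize the aspect ratio. Our bound needs neither the grid nor that assumption. The volume arguments of data-rate theory (Tatikonda and Mitter 2004; Rungger and Zamani 2017) lead to $\prod_i\max(1,|\lambda_i|)$, which is up to $2^n$ times smaller. Delimpaltadakis and Gleizer (2025) bound a different quantity, the number of cells needed for a given accuracy.

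Two geometric results are direct precursors. Vander Woude et al. (2023) use the Brunn–Minkowski inequality to bound the number of cells met by a freely placed cube. Here the test set is the image of a cell, so the designer influences both its shape and its position. Krachun and Petrov (2020, Theorem 2) prove that $\operatorname{vol}(K+AK)\ge\prod_i(1+|\lambda_i(A)|)\operatorname{vol}K$. Lemma 1 extends their inequality to sequences of different sets and matrices.

**Notation:** We write $\#$ for cardinality, $\operatorname{vol}$ for Lebesgue measure, $\mathbb B$ for the closed Euclidean unit ball, and $K'-K=\{y-x\mid y\in K',x\in K\}$. The singular values of a matrix $G$ are $\sigma_i(G)$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and the matrix norm it induces. A *dyadic cube of level $l$* is a set $2^{-l}(z+[0,1)^n)$ with $z\in\mathbb Z^n$. Weak-$*$ convergence in $L^\infty$ is written $\rightharpoonup$.

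## 2 Control framework

The concrete system is
$$x^+=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.$$
Throughout, $f$ is $C^1$ and each $f_u=f(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$. We set $D(x,u)=\partial_xf(x,u)$.

A *trajectory* is a sequence $(x_t,u_t)$ with $x_{t+1}=f(x_t,u_t)$. An *operating set* is a compact set $\mathcal Z\subset\mathbb R^n\times\mathbb R^m$ that contains an infinite trajectory. A single equilibrium pair is an example.

An *abstraction* is a system $\mathcal S_2=(\mathcal X_2,\mathcal U_2,F_2)$ with $\mathcal U_2\subseteq\mathbb R^m$ and $F_2:\mathcal X_2\times\mathcal U_2\to2^{\mathcal X_2}$. An input $u$ is *available* at $q$ if $F_2(q,u)\neq\varnothing$. A *quantizer* is a relation $R\subseteq\mathbb R^n\times\mathcal X_2$ whose *cells* $Q_q=R^{-1}(q)$ are non-empty and cover $\mathbb R^n$.

**Definition 1.** The quantizer $R$ is an ASR, an MCR or an FRR if the corresponding condition holds for all $(x,q)\in R$ and all $u$ available at $q$:

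- ASR: there is $u_1$ with $R(f(x,u_1))\cap F_2(q,u)\ne\varnothing$;
- MCR: there is $u_1$ with $R(f(x,u_1))\subseteq F_2(q,u)$;
- FRR: $R(f(x,u))\subseteq F_2(q,u)$. △

Since the plant is deterministic, the predictive simulation relation of Calbert et al. (2024a) coincides with ASR.

**Definition 2.** A quantizer is *$(C,\eta)$-regular* if

1. every cell has diameter at most $\eta$;
2. every ball of radius $\eta$ meets $Q_q$ for at most $C$ states $q$;
3. $\operatorname{vol}(\partial Q_q+r\eta\mathbb B)\le Cr\eta^n$ for all $q$ and all $0<r\le1$. △

Condition 3 holds for convex cells, with a constant depending only on $n$. It also holds for cells built from boundedly many convex sets of diameter $O(\eta)$ by unions, intersections and differences.

## 3 Non-determinism of simulation relations

### 3.1 Abstraction schemes

**Definition 3.** An *FRR scheme* is a sequence of abstractions $\mathcal S_2^k$ with $(C,\eta_k)$-regular FRRs $R^k$, where $C$ is fixed and $\eta_k\to0$. ASR and MCR schemes are defined likewise. The *branching* of a scheme is $\sup_{k,q,u}\#F_2^k(q,u)$.

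A scheme *offers* the input sets $V_k$ on $\Omega\subseteq\mathbb R^n\times\mathbb R^m$ if $u$ is available at every $q\in R^k(x)$ whenever $(x,u)\in\Omega$ and $u\in V_k$. △

Fix an operating set $\mathcal Z$, and consider the schemes that offer all inputs on some neighbourhood of $\mathcal Z$. We define:

- $b^{\rm FRR}$, the least branching of such an FRR scheme;
- $b^{\rm ASR}$, the least branching of such an ASR scheme in which one can take $u_1=u$;
- $b^{\rm MCR}$, the least branching of such an MCR scheme in which one can take $\|u_1-u\|\le C\eta_k$.

The restrictions on $u_1$ preserve the meaning of the abstract inputs. Thus $b^{\rm ASR}$ measures the effect of memory alone, and $b^{\rm MCR}$ the effect of small input corrections alone.

### 3.2 Curvature and growth

For $\boldsymbol u=(u_1,\dots,u_{2r})$, alternate backward and forward steps:
$$\Gamma_r(y,\boldsymbol u)=f_{u_{2r}}\circ f_{u_{2r-1}}^{-1}\circ\dots\circ f_{u_2}\circ f_{u_1}^{-1}(y).$$

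**Definition 4.** The system is *curved* if, for some $r\ge1$, the matrix $\partial_{\boldsymbol u}\Gamma_r$ has rank $n$ for almost every $(y,\boldsymbol u)$. △

This is a form of the curvature condition of Christ et al. (1999) for averaging operators. Section 4.1 gives a simple test for it.

**Definition 5.** For an operating set $\mathcal Z$, let
$$H(\mathcal Z)=\limsup_{T\to\infty}\ \sup\ \prod_{i=1}^n\Big(1+\sigma_i(D_{T-1}\cdots D_0)^{1/T}\Big),$$
where the supremum is over trajectories $(x_t,u_t)_{0\le t<T}$ in $\mathcal Z$, and $D_t=D(x_t,u_t)$. △

Suppose that $\mathcal Z$ is one equilibrium pair, with Jacobian $A$. Then $H(\mathcal Z)=\prod_i(1+|\lambda_i(A)|)$, because $\sigma_i(A^T)^{1/T}\to|\lambda_i(A)|$ when both lists are ordered by size (Yamamoto 1967).

Linear changes of state coordinates affect neither $H$ nor the three branching numbers.

### 3.3 Main results

**Theorem 1.** *Let the system be curved. Let $V\subset\mathbb R^m$ be an open cube with uniform probability measure $\nu$, and let $v_1,v_2,\dots$ be independent samples from $\nu$.*

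*With probability one, the following statements hold for every bounded open set $\Omega\subseteq\mathbb R^n\times V$ and every FRR scheme that offers $\{v_1,\dots,v_{p_k}\}$ on $\Omega$, where $p_k/\log(1/\eta_k)\to\infty$.*

1. *The branching is at least $H(\mathcal Z)$ for every operating set $\mathcal Z\subset\Omega$.*
2. *Let $\omega_k$ be the supremum of the cell volumes. Let $E_k$ be the sum of $\#F_2^k(q,v_p)$ over all $q$ and $p\le p_k$ such that $Q_q\times\{v_p\}$ meets $\Omega$. Then*
$$\liminf_{k\to\infty}\frac{\omega_kE_k}{p_k}\ \ge\ \int_\Omega\big(1+|\det D(x,u)|^{1/n}\big)^n\,dx\,d\nu(u).$$

*In particular, $b^{\rm FRR}\ge H(\mathcal Z)$ for every operating set.*

**Proof.** See Appendix A. ∎

The scheme may be designed after the samples are known. Moreover, a subsequence of a scheme is a scheme, so the bound in (1) applies to every sufficiently fine member.

**Theorem 2.** *Let the system be curved, and let $\mathcal Z$ be an equilibrium pair whose Jacobian has eigenvalues $\lambda_1,\dots,\lambda_n$. Then*
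$$\prod_i(1+|\lambda_i|)\ \le\ b^{\rm FRR}\ \le\ \kappa\prod_i(1+|\lambda_i|),$$
*with $\kappa=22\,n\ln(16n)$. If the eigenvalues are real, one can take $\kappa=n+1$. If they are real and of modulus at least one, one can take $\kappa=2$.*

**Proof.** Combine Theorem 1 with Corollary 1 and Proposition 3. ∎

The next result covers, in particular, curved systems obtained by fast sampling.

**Theorem 3.** *Suppose that, in some linear coordinates, $\|D-I\|_\infty<\epsilon\le1/(4n)$ on the operating set $\mathcal Z$.*

1. *If the system is curved, then $(2-\epsilon)^n\le b^{\rm FRR}\le(2+\epsilon)^{n+1}-1$.*
2. *We have $b^{\rm ASR}\le2$.*
3. *If $\partial_uf\ne0$ on $\mathcal Z$, then $b^{\rm MCR}\le2$. There is even an FRR scheme of branching at most two with the following property: for all $(x,u)$ in a neighbourhood of $\mathcal Z$ and all $q\in R^k(x)$, some input within $C\eta_k$ of $u$ is available at $q$.*

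**Proof.** On $\mathcal Z$ we have $\|D^{-1}\|_\infty\le(1-\epsilon)^{-1}$. Every singular value of a product of $T$ Jacobians is therefore at least $(1-\epsilon)^T/\sqrt n$. Hence $H(\mathcal Z)\ge(2-\epsilon)^n$, and Theorem 1 gives the lower bound.

Proposition 2 with $a_i=1+\epsilon$ gives $b^{\rm FRR}\le\sum_{i=0}^n(2+\epsilon)^i\le(2+\epsilon)^{n+1}-1$. Statements (2) and (3) are proved in Section 5.3. ∎

Statement (2) recasts the usual one-bit coder of data-rate theory and is included only for comparison.

## 4 Properties

### 4.1 Which systems are curved

**Proposition 1.** *Let $f$ be real-analytic.*

1. *Suppose that, for some $y$, the ranges of the matrices $\partial_uf(x,u)$ with $f(x,u)=y$ span $\mathbb R^n$. Then the system is curved.*
2. *There is a polynomial map $g$ such that $f(x,u)+\varepsilon g(u)$ is curved for all but at most $n$ real values of $\varepsilon$.*

**Proof.** (1) Choose $a_1,\dots,a_n$ such that the ranges of the matrices $B_i=\partial_uf(f_{a_i}^{-1}(y),a_i)$ span $\mathbb R^n$. At $u_{2i-1}=u_{2i}=a_i$, each backward-forward pair in $\Gamma_n$ is the identity, so $\partial\Gamma_n/\partial u_{2i}=B_i$. Some $n\times n$ minor of $\partial_{\boldsymbol u}\Gamma_n$ is thus a non-zero analytic function. It vanishes only on a null set.

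(2) Let $a_i=(i,0,\dots,0)$. By Hermite interpolation, choose $g$ with $g(a_i)=0$ such that the first column of $g'(a_i)$ is the $i$-th unit vector. For the perturbed system, the first columns of $B_1,\dots,B_n$ form a matrix $M+\varepsilon I$, with $M$ independent of $\varepsilon$. It is singular for at most $n$ values of $\varepsilon$. ∎

**Example 1.** Consider $N$ unicycles, so that $n=3N$. Each has position $\xi\in\mathbb R^2$, heading $\theta\in\mathbb R$ and dynamics
$$\xi^+=\xi+\tau u^{(1)}(\cos\theta,\sin\theta),\qquad\theta^+=\theta+\tau u^{(2)},$$
where $\tau>0$. A given state can be reached from any heading, so Proposition 1 shows that the system is curved.

On any operating set, rescaling the headings makes $\|D-I\|_\infty$ arbitrarily small. Letting $\epsilon\to0$ in Theorem 3 gives
$$8^N\le b^{\rm FRR}\le2\cdot8^N-1,\qquad b^{\rm ASR}\le2,\qquad b^{\rm MCR}\le2.$$
For four vehicles, the static architecture needs at least 4096 successors. △

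### 4.2 Controllability does not replace curvature

**Example 2.** For $n\ge2$ and a scalar input, let
$$x^+=(x_2,\dots,x_n,x_1)+(\varepsilon u^n,\dots,\varepsilon u^2,u).$$
Here $H(\mathcal Z)=2^n$ for every $\varepsilon$.

If $\varepsilon=0$, the system is linear and controllable. The grid of half-open cubes has branching two, because images of cells remain aligned with the grid in $n-1$ coordinates.

If $\varepsilon\neq0$, the system is curved. Theorem 1 and Proposition 2 with $a_i=1$ then give $b^{\rm FRR}=2^n$ exactly. An arbitrarily small nonlinearity therefore raises the optimum from at most $2$ to $2^n$. △

### 4.3 Total size

Theorem 1(2) shows that the phenomenon is not confined to an exceptional cell. Take a curved volume-preserving system and $\Omega=X\times V$, with $X$ an open box. Under the hypotheses of the theorem, the number of transitions per input is at least
$$(1-o(1))\,2^n\operatorname{vol}(X)/\omega_k.$$
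For Example 2 with $\varepsilon\ne0$, the cubic grid attains this value. In that example it is asymptotically optimal among all regular quantizers of the same maximal cell volume.

The two-successor constructions below may use many more cells than a grid. We do not claim that they reduce the total number of transitions.

## 5 Construction

Each construction scales a fixed pattern by a factor $s\to0$. We make an input $u$ available at $q$ when $Q_q\times\{u\}$ meets a small fixed neighbourhood of $\mathcal Z$, except where stated otherwise. For an FRR we take $F_2(q,u)=R(f(Q_q,u))$. Regularity, with $\eta$ proportional to $s$, follows from the remark after Definition 2.

### 5.1 Staggered bricks

We adapt the staggered cubes that go back to Lebesgue and are also used by Vander Woude et al. (2023).

**Proposition 2.** *Suppose that the $i$-th row of $D$ has $\ell^1$ norm at most $a_i$ on a neighbourhood of $\mathcal Z$. Let $N_0=1$ and $N_i=\lceil(1+a_i)N_{i-1}\rceil$. Then $b^{\rm FRR}\le N_n$.*

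**Proof.** Use the cells
$$s\prod_{i=1}^n\Big[\frac{z_i}{N_{i-1}},\frac{z_i}{N_{i-1}}+1\Big),\qquad z\in\mathbb Z^n,\quad z_i\equiv z_{i-1}\pmod{N_{i-1}}\ \text{ for }i\ge2.$$
Given $z_{i-1}$, the admissible values of $z_i/N_{i-1}$ form a translate of $\mathbb Z$. The cells therefore partition $\mathbb R^n$.

For small $s$, the image of a cell lies in a box $s\prod_i[y_i,y_i+a_i]$. Any cell meeting this box satisfies $z_i/N_{i-1}\in(y_i-1,y_i+a_i]$. This confines $z_i$ to at most $N_i$ consecutive integers. By the congruences, $z_n$ then determines $z_{n-1},\dots,z_1$ in turn. At most $N_n$ cells meet the box. ∎

**Corollary 1.** *If $\mathcal Z$ is an equilibrium pair with real eigenvalues, then*
$$b^{\rm FRR}\le H(\mathcal Z)\sum_{j=0}^n\ \prod_{i\le j}(1+|\lambda_i|)^{-1}.$$

**Proof.** Triangularize the Jacobian and rescale the coordinates to make its off-diagonal entries small. Proposition 2 then applies with $a_i=|\lambda_i|+\epsilon$, for any $\epsilon>0$. Iterate $N_i\le(1+a_i)N_{i-1}+1$ and let $\epsilon\to0$. ∎

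### 5.2 Random covers

For complex eigenvalues we use the random covering method of Erdős and Rogers (1962).

**Proposition 3.** *If $n\ge2$ and $\mathcal Z$ is an equilibrium pair, then $b^{\rm FRR}\le22\,n\ln(16n)\,H(\mathcal Z)$.*

**Proof.** Fix $\epsilon>0$. Choose coordinates in which the Jacobian is close to a block-diagonal matrix, with blocks that are scalars or multiples of plane rotations. Let $K$ be the corresponding product of intervals $[-1,1]$ and unit discs. With $\Lambda=\operatorname{diag}(|\lambda_i|+\epsilon)$, we may assume $DK\subseteq\Lambda K$ near $\mathcal Z$.

We use the cells $s(y+K)$, where $y$ ranges over a periodic set $\mathcal Y$ with $\mathcal Y+K=\mathbb R^n$. The branching is at most the largest number of points of $\mathcal Y$ in a translate of $(I+\Lambda)K$.

Let $\vartheta=4n\ln(16n)$. Let $\mathcal Y$ be the periodic extension of a Poisson process on $\mathbb R^n/8\mathbb Z^n$ with intensity $\vartheta/\operatorname{vol}K$. Put
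$$W=(1+1/n)(I+\Lambda)K,\qquad\beta=\operatorname{vol}W/\operatorname{vol}K.$$
The sets $z+K/n$ with $z\in\mathbb Z^n/n$ cover $\mathbb R^n$. It therefore suffices to secure two events for each of the $(8n)^n$ classes of $z$ modulo the period.

First, $z+(1-1/n)K$ should meet $\mathcal Y$. This fails with probability $\exp(-\vartheta(1-1/n)^n)\le e^{-\vartheta/4}$.

Second, $z+W$ should contain at most $2\vartheta\beta$ points of $\mathcal Y$. The set $W$ lies in a box with half-widths $\alpha_i\ge1$ whose product is $\beta$. Each coset of $8\mathbb Z^n$ thus has at most $\prod_i(\lfloor\alpha_i/4\rfloor+1)\le\beta$ points in $z+W$. Consequently $S=\#(\mathcal Y\cap(z+W))/\beta$ is a Poisson sum of terms in $[0,1]$, with mean $\vartheta$. It follows that $\mathbb Ee^S\le e^{(e-1)\vartheta}$, and so $\Pr(S>2\vartheta)\le e^{-\vartheta/4}$.

Since $2(8n)^ne^{-\vartheta/4}<1$, some realization satisfies all these events. Its branching is at most $2\vartheta\beta\le8e\,n\ln(16n)\prod_i(1+|\lambda_i|+\epsilon)$. Finally, $8e<22$. ∎

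### 5.3 Two successors

We prove statements (2) and (3) of Theorem 3. Write $\langle j\rangle\in\{0,\dots,n-1\}$ for the residue of $j$ modulo $n$, and define
$$K_t=\prod_{i=1}^n\big[-2^{\langle i+t\rangle/n},\,2^{\langle i+t\rangle/n}\big],\qquad t\in\mathbb Z/n\mathbb Z.$$
Halving the longest side of $2^{1/n}K_t$ gives
$$2^{1/n}K_t=(w_t+K_{t+1})\cup(-w_t+K_{t+1})$$
for a coordinate unit vector $w_t$.

We have $[-1,1]^n\subseteq K_t\subseteq2^{1/n}K_t\subseteq[-2,2]^n$ and $1+\frac1{2n}+\frac1{8n}\le2^{1/n}$. For $(c,u)$ near $\mathcal Z$ and small $s$, the mean value inequality therefore gives
$$\|f(c,u)-z\|_\infty\le\frac s{8n}\quad\Longrightarrow\quad f(c+sK_t,u)\subseteq z+s\,2^{1/n}K_t.\tag{1}$$

**Proof of Theorem 3(2).** Use all cells $c+sK_t$ with $c\in\frac{s}{4n}\mathbb Z^n$. Round $f(c,u)$ to a nearest point $z$ of this lattice, and take the two successors $z\pm sw_t+sK_{t+1}$. By (1), this is an ASR with $u_1=u$. ∎

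These cells overlap, and the memory of the interface records which one is current. To dispense with that memory, we separate the pairs of cells in space and let the input choose a pair. This is signalling through the plant, in the spirit of Witsenhausen (1968).

**Proof of Theorem 3(3).** Apply Lemma 3 with $\delta=1/(16n)$, obtaining a length $\ell$ and sets $\mathcal Y_t$. The boxes $s(y+2^{1/n}K_t)$ with $y\in\mathcal Y_t$ are pairwise disjoint. Cut each into its two halves, and cut the rest of the space by the cubic grid of side $s$. This gives a regular partition in which every cell lies in some box $c+sK_t$.

Consider such a cell $Q_q\subseteq c+sK_t$ and an input $u$ with $(c,u)$ near $\mathcal Z$. By compactness, there is a unit vector $a$ with $\|\partial_uf(c,u)a\|_\infty\ge\gamma$, where $\gamma>0$ is a fixed constant. For small $s$, the curve
$$r\mapsto f(c,u+sra)/s,\qquad0\le r\le\ell/\gamma,$$
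stays within $\delta$ of its linearization, uniformly in $(c,u)$. That linearization is a segment of length at least $\ell$ in the maximum norm.

Hence there are $y\in\mathcal Y_t$ and $u'$ with $\|u'-u\|\le s\ell/\gamma$ such that $\|f(c,u')-sy\|_\infty\le s/(8n)$. By (1), $f(Q_q,u')$ meets at most two cells.

Making exactly these inputs $u'$ available gives the FRR scheme. Labelling the same transition by $u$, and letting the interface apply $u_1=u'$, gives the MCR scheme. ∎

## 6 Conclusion

For curved systems and regular quantizers, we determined the least branching of feedback refinement abstractions that offer all inputs. The answer is within a factor $O(n\log n)$ at equilibria, and within a constant factor when the Jacobian is close to the identity. In the latter regime, the exponential cost comes from imposing two requirements together: a static quantizer and prescribed inputs.

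Three questions remain open here. First, Theorem 1 says nothing about a fixed finite input alphabet, and we do not know whether the logarithmic number of inputs is necessary. Second, its proof uses compactness, so it gives no explicit mesh threshold and does not cover multi-scale quantizers. Third, for Jacobians arbitrarily close to the identity, the exact optimum between $2^n$ and $2^{n+1}-1$ is undetermined in general.

## Appendix A. Proof of Theorem 1

Fix a sequence $(v_p)$ for which Lemma 2 holds, and a scheme as in the theorem. Replace each non-empty $F_2^k(q,u)$ by $R^k(f(Q_q,u))$. This can only decrease the quantities to be bounded. By regularity, the numbers of successors over $\Omega$ are then bounded uniformly in $k$. For statement (2), pass first to a subsequence realizing the lower limit.

**Step 1: reduction to finitely many shapes.** Fix a small $\delta>0$, and choose $s_k=2^{-l_k}$ with $\delta\eta_k/2<s_k\le\delta\eta_k$. Call the dyadic cubes of level $l_k$ *pixels*.

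For each cell $Q_q$ that contains a pixel, let $c_q\in Q_q$ be the lower corner of one such pixel. Write the union of the interiors of all pixels contained in $Q_q$ as $c_q+s_kK$. The set $K$ belongs to a finite list $K_1,\dots,K_J$ depending only on $n$ and $\delta$. Each $K_j$ is open, contains $(0,1)^n$, and has diameter at most $2/\delta$. We say that $q$ has *type* $j$ if $K=K_j$.

For a bounded Borel set $W$, put
$$g_{j,k}^W=\sum_{q\text{ of type }j}\mathbf 1_{c_q+s_kW}.$$
At most $C$ states share a corner $c_q$, so these functions are bounded uniformly in $k$. Pass to a subsequence along which $g_{j,k}^{[0,1)^n}\rightharpoonup\rho_j$ for every $j$. Testing against continuous functions of compact support shows that, for every $W$,
$$g_{j,k}^W\rightharpoonup\operatorname{vol}(W)\,\rho_j.\tag{2}$$

Outside a null set, $\sum_jg_{j,k}^{K_j}(x)\ge1$ unless $x$ lies within $\sqrt n\,s_k$ of the boundary of a cell containing it. In a cube of side $\eta_k/\sqrt n$, such points have volume at most $C^2\sqrt n\,\delta\eta_k^n$, by regularity. Passing to the limit gives
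$$\sum_j\rho_j\operatorname{vol}K_j\ge1-C'\delta\quad\text{a.e.},\qquad C'=C^2n^{(n+1)/2}.\tag{3}$$
We take $\delta$ small enough that $C'\delta<1$.

Finally, consider the measures on $\Omega$ given by
$$\mu_{i,k}=\frac{s_k^n}{p_k}\sum_{p\le p_k}\ \sum_{q\text{ of type }i}\#F_2^k(q,v_p)\ \mathrm{Dirac}_{(c_q,v_p)}.$$
Their masses are bounded. Along a further subsequence they converge, against continuous functions of compact support in $\Omega$, to measures $\mu_i$.

**Step 2: counting successors.** We claim that, as measures on $\Omega$,
$$\mu_i\ \ge\ \rho_i(x)\sum_j\rho_j(f(x,u))\operatorname{vol}\big(K_j-D(x,u)K_i\big)\,dx\,d\nu(u).\tag{4}$$

Fix $i$, a number $\epsilon>0$ and a point $(x_0,u_0)\in\Omega$. Let $D_0=D(x_0,u_0)$. For each $j$, choose a finite union $W_j$ of dyadic cubes whose closure lies in the open set $K_j-D_0K_i$, and such that
$$\operatorname{vol}W_j\ge\operatorname{vol}(K_j-D_0K_i)-\epsilon.$$
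By compactness there is $\epsilon'>0$ such that, for every $j$, each $w\in W_j$ can be written as
$$w=a'-D_0a,\qquad a\in K_i,\quad a'+\epsilon'\mathbb B\subset K_j.\tag{5}$$

Since $f$ is $C^1$, we can choose a neighbourhood $\Omega_0\subseteq\Omega$ of $(x_0,u_0)$ and a cube $Z=[0,2^{-r})^n$, $r\ge0$, with the following property. For large $k$, whenever $x\in c+s_kZ$, $(x,u)\in\Omega_0$ and $a\in K_i$,
$$\|f(c+s_ka,u)-f(x,u)-s_kD_0a\|\le s_k\epsilon'.\tag{6}$$
The set $K_j-D_0K_i$ is a finite union of convex sets, so its boundary is null. After shrinking $\Omega_0$, we therefore also have $\operatorname{vol}(K_j-DK_i)\le\operatorname{vol}W_j+2\epsilon$ on $\Omega_0$.

Let $(x,u)\in\Omega_0$ with $u\in\{v_1,\dots,v_{p_k}\}$. Let $q$ have type $i$ and satisfy $x\in c_q+s_kZ$. Then $x\in Q_q$, so $u$ is available at $q$.

Suppose that $f(x,u)=c_{q'}+s_kw$, where $q'$ has type $j$ and $w\in W_j$. By (5) and (6), the point $c_q+s_ka\in Q_q$ is mapped into $c_{q'}+s_kK_j\subseteq Q_{q'}$. The FRR condition forces $q'\in F_2^k(q,u)$. Consequently,
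$$g_{i,k}^Z(x)\sum_jg_{j,k}^{W_j}(f(x,u))\ \le\sum_{q\text{ of type }i}\mathbf 1_{c_q+s_kZ}(x)\,\#F_2^k(q,u).$$

Multiply by a continuous $\phi\ge0$ with compact support in $\Omega_0$, integrate in $x$, and average over the $p_k$ inputs. The right side tends to $\operatorname{vol}(Z)\int\phi\,d\mu_i$.

The functions $g$ on the left are constant on dyadic cubes of level $l_k+O(1)=o(p_k)$. By Lemma 2 and (2), the left side tends to
$$\operatorname{vol}(Z)\iint\phi\,\rho_i(x)\sum_j\rho_j(f(x,u))\operatorname{vol}(W_j)\,dx\,d\nu.$$
Thus (4) holds on $\Omega_0$ with each volume reduced by $2\epsilon$. Such neighbourhoods cover $\Omega$, so the same inequality holds on $\Omega$. Letting $\epsilon\to0$ proves (4).

**Step 3: proof of (1).** Let $b<\infty$ be the branching, and put $b'=b/(1-C'\delta)$. The definition of $\mu_{i,k}$, together with Lemma 2 for $h_k=1$, gives $\mu_i\le b\rho_i\,dx\,d\nu$.

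Compare this with (4), and use (3) at the point $f(x,u)$. For almost every $(x,u)\in\Omega$ and every $i$ with $\rho_i(x)>0$, we find a type $j$ such that
$$\rho_j(f(x,u))>0,\qquad\operatorname{vol}(K_j-D(x,u)K_i)\le b'\operatorname{vol}K_j.\tag{7}$$

Fix $T$. The data $(x_0,\boldsymbol u)$ of trajectories of length $T$ in $\Omega$ form an open set $\mathcal O$. Each map $(x_0,\boldsymbol u)\mapsto(x_t,\boldsymbol u)$ is a diffeomorphism. Hence, for almost every point of $\mathcal O$, (3) holds at $x_0$ and (7) applies at every step.

For such a trajectory we can choose types $j_0,\dots,j_T$ successively, with $\rho_{j_t}(x_t)>0$ and
$$\operatorname{vol}(K_{j_{t+1}}-D_tK_{j_t})\le b'\operatorname{vol}K_{j_{t+1}}.$$
Lemma 1 yields
$$\prod_i\big(1+\sigma_i(D_{T-1}\cdots D_0)^{1/T}\big)\le b'\,(2\sqrt n/\delta)^{n/T}.$$
By continuity this holds on all of $\mathcal O$, and in particular for every trajectory in $\mathcal Z$. Letting $T\to\infty$ and then $\delta\to0$ gives $H(\mathcal Z)\le b$.

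**Step 4: proof of (2).** Along a further subsequence, $\omega_k/s_k^n$ tends to some $\omega\in(0,\infty)$. Every type with $\rho_j\not\equiv0$ has $\operatorname{vol}K_j\le\omega$. For two such types, the Brunn–Minkowski inequality gives
$$\operatorname{vol}(K_j-DK_i)\ge\big((\operatorname{vol}K_j)^{1/n}+(|\det D|\operatorname{vol}K_i)^{1/n}\big)^n\ge(1+|\det D|^{1/n})^n\,\frac{\operatorname{vol}K_i\operatorname{vol}K_j}{\omega}.$$
We also have $s_k^nE_k/p_k\ge\sum_i\mu_{i,k}(\Omega)$. By (3) and (4),
$$\liminf_k\frac{\omega_kE_k}{p_k}\ge\omega\sum_i\mu_i(\Omega)\ge(1-C'\delta)^2\int_\Omega(1+|\det D|^{1/n})^n\,dx\,d\nu.$$
Let $\delta\to0$.

For the last assertion, choose $V$ with $\mathcal Z\subset\mathbb R^n\times V$. A scheme offering all inputs also offers $\{v_1,\dots,v_{p_k}\}$ for any $p_k$, so (1) applies. ∎

## Appendix B. Useful results

**Lemma 1.** *Let $D_0,\dots,D_{T-1}$ be invertible $n\times n$ matrices, and let $G=D_{T-1}\cdots D_0$. Let $K_0,\dots,K_T$ be open sets of diameter at most $d$, each containing an open ball of diameter one. Then*
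$$\prod_{t<T}\frac{\operatorname{vol}(K_{t+1}-D_tK_t)}{\operatorname{vol}K_{t+1}}\ \ge\ (d\sqrt n)^{-n}\prod_{i=1}^n\big(1+\sigma_i(G)^{1/T}\big)^T.$$

**Proof.** Let $0<\theta<1$. The Prékopa–Leindler inequality (Gardner 2002) concerns non-negative integrable functions on $\mathbb R$. It states that if $w((1-\theta)a+\theta b)\ge\varphi(a)^{1-\theta}\psi(b)^\theta$ for all $a,b$, then $\int w\ge(\int\varphi)^{1-\theta}(\int\psi)^\theta$.

Suppose that $r>0$ and $w(y-rx)\ge g(y)h(x)$ for all real $x,y$. Take $\varphi(a)=g((1-\theta)a)^{1/(1-\theta)}$ and $\psi(b)=h(-\theta b/r)^{1/\theta}$. We obtain
$$\int w\ge c(\theta,r)\,\|g\|_{L^{1/(1-\theta)}}\|h\|_{L^{1/\theta}},\qquad c(\theta,r)=\frac{r^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.\tag{8}$$

Now fix $\theta_1,\dots,\theta_n\in(0,1)$. Define $\Phi(K)$ from $\mathbf 1_K$ by taking the $L^{1/\theta_1}$ norm in the first coordinate, then the $L^{1/\theta_2}$ norm in the second, and so on. Define $\Phi^*(K)$ in the same way with exponents $1/(1-\theta_i)$. Repeated use of Hölder's inequality gives
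$$\operatorname{vol}K\le\Phi(K)\Phi^*(K).\tag{9}$$

Let $\Delta$ be upper triangular with positive diagonal $r_1,\dots,r_n$. The indicator $w$ of $K'-\Delta K$ satisfies $w(y-\Delta x)\ge\mathbf 1_{K'}(y)\mathbf 1_K(x)$. Fix the last $n-1$ coordinates of $x$ and $y$. This fixes the last $n-1$ coordinates of $y-\Delta x$, while its first coordinate is $y_1-r_1x_1$ plus a constant.

Applying (8) in the first coordinate leaves an inequality of the same form in dimension $n-1$. Induction gives $\operatorname{vol}(K'-\Delta K)\ge\Phi^*(K')\Phi(K)\prod_ic(\theta_i,r_i)$. Together with (9), this yields
$$\frac{\operatorname{vol}(K'-\Delta K)}{\operatorname{vol}K'}\ge\frac{\Phi(K)}{\Phi(K')}\prod_ic(\theta_i,r_i).\tag{10}$$

Take a singular value decomposition $G=O\Sigma O_0^\top$. Factor successively $D_tO_t=O_{t+1}\Delta_t$, with $O_{t+1}$ orthogonal and $\Delta_t$ upper triangular with positive diagonal. Uniqueness of this factorization for $GO_0$ gives $\Delta_{T-1}\cdots\Delta_0=\Sigma$.

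Apply (10) to $O_t^\top K_t$, $O_{t+1}^\top K_{t+1}$ and $\Delta_t$, and multiply over $t$. With $\varsigma_i=\sigma_i(G)^{1/T}$, the product in the lemma is at least
$$\frac{\Phi(O_0^\top K_0)}{\Phi(O_T^\top K_T)}\prod_ic(\theta_i,\varsigma_i)^T.$$
Choose $\theta_i=\varsigma_i/(1+\varsigma_i)$, so that $c(\theta_i,\varsigma_i)=1+\varsigma_i$.

Finally, $\Phi$ is monotone, and it equals $a^{\sum_i\theta_i}$ on an axis-parallel cube of side $a$. The set $O_0^\top K_0$ contains such a cube of side $1/\sqrt n$, and $O_T^\top K_T$ lies in one of side $d$. The remaining ratio is thus at least $(d\sqrt n)^{-n}$. ∎

The next lemma says that the fine structure of a quantizer at $x$ is asymptotically independent of its fine structure at $f(x,u)$. It combines the iteration of averaging operators used by Christ et al. (1999) with the sampling principle of Alon and Roichman (1994).

**Lemma 2.** *In the setting of Theorem 1, the following holds with probability one. Let $g_k\rightharpoonup g$ and $h_k\rightharpoonup h$ be uniformly bounded functions, constant on dyadic cubes of level $l_k\ge0$. Let $p_k\to\infty$ and $l_k/p_k\to0$. Then, for every continuous $\phi$ with compact support in $\mathbb R^n\times V$,*
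$$\frac1{p_k}\sum_{p\le p_k}\int\phi(x,v_p)\,g_k(x)\,h_k(f(x,v_p))\,dx\ \longrightarrow\ \iint\phi\,g(x)\,h(f(x,u))\,dx\,d\nu.$$

**Proof.** By uniform approximation, it suffices to treat $\phi=\mathbf 1_{X\times U}$, where $X$ and $U\subset V$ are half-open boxes with rational corners. There are countably many such boxes.

Let $Y$ be a cube with integer corners containing $X$ and $f(X\times U)$. On $L^2(Y)$ define
$$P_uh=\mathbf 1_U(u)\,\mathbf 1_X\cdot(h\circ f_u),\qquad P=\int P_u\,d\nu(u),\qquad P^{(p)}=\frac1p\sum_{i\le p}P_{v_i}.$$
A change of variables shows that $\|P_u-P\|\le L$ for some constant $L>0$. We must prove that $\langle g_k,P^{(p_k)}h_k\rangle\to\langle g,Ph\rangle$.

*Sampling.* Let $\Pi_l$ be the orthogonal projection onto the functions that are constant on dyadic cubes of level $l$. Its rank is $d_l=2^{nl}\operatorname{vol}Y$.

Consider a sum of $p$ independent centred $d\times d$ matrices of norm at most $L$. By Tropp (2012, Theorem 1.6), it has norm at least $t$ with probability at most $2d\exp\big(-\tfrac{t^2/2}{pL^2+Lt/3}\big)$. For $0<\epsilon\le L$, it follows that
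$$\Pr\big(\|\Pi_l(P^{(p)}-P)\Pi_l\|\ge\epsilon\big)\le2d_l\,e^{-p\epsilon^2/(3L^2)}.$$
These probabilities have a finite sum over all $p\ge1$ and $0\le l\le p\epsilon^2/(6nL^2)$.

Apply the Borel–Cantelli lemma for each rational $\epsilon$ and each box. Almost surely, $\|\Pi_{l_k}(P^{(p_k)}-P)\Pi_{l_k}\|\to0$ for all admissible sequences $(l_k,p_k)$ simultaneously. We may therefore replace $P^{(p_k)}$ by $P$.

*Smoothing.* It remains to show that $Pe_k\to0$ in $L^2(Y)$, where $e_k=h_k-h\rightharpoonup0$. With $r$ as in Definition 4, changes of variables give
$$\langle(P^*P)^re,e\rangle=\iint w(y,\boldsymbol u)\,e(y)\,e(\Gamma_r(y,\boldsymbol u))\,dy\,d\boldsymbol u.$$
Here $w\ge0$ is bounded, has bounded support, and vanishes unless $y$ and $\Gamma_r(y,\boldsymbol u)$ lie in $Y$.

By curvature, $(y,\boldsymbol u)\mapsto(y,\Gamma_r(y,\boldsymbol u))$ is a submersion on an open set of full measure. The image of $w\,dy\,d\boldsymbol u$ under this map thus has a density $\chi\in L^1(Y\times Y)$. Hence
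$$\langle(P^*P)^re_k,e_k\rangle=\iint\chi(y,y')\,e_k(y)\,e_k(y')\,dy\,dy'.$$
This tends to zero, because finite sums of product functions are dense in $L^1(Y\times Y)$ and the $e_k$ are uniformly bounded.

Jensen's inequality for the spectral measure of $P^*P$ now gives
$$\|Pe_k\|^{2r}\le\|e_k\|^{2r-2}\langle(P^*P)^re_k,e_k\rangle\to0.\qquad∎$$

The last lemma is a coloured, single-scale version of the dense forests studied by Solomon and Weiss (2016). Distances and lengths are measured in the maximum norm.

**Lemma 3.** *For $0<\delta\le1$ there are $\ell>0$ and disjoint sets $\mathcal Y_t\subset\mathbb R^n$, $t\in\mathbb Z/n\mathbb Z$, with two properties. Distinct points of their union are more than $4$ apart. Every segment of length $\ell$ passes within $\delta$ of each $\mathcal Y_t$.*

**Proof.** Let $\ell=12r$ with $r$ a large integer. On $\mathbb R^n/3\ell\mathbb Z^n$, take $n$ independent Poisson processes of unit intensity. Delete every point that has another point within distance $4$, and extend the survivors periodically.

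Fix $y$ and $t$. Consider the event that the ball of radius $5$ about $y$ contains exactly one point, that this point belongs to process $t$, and that it lies within $\delta/2$ of $y$. Such a point survives. The event has a probability $\alpha>0$ independent of $y$, $t$ and $r$.

A segment of length $\ell$ contains $r$ points whose balls of radius $5$ are disjoint on the torus. It therefore stays farther than $\delta/2$ from $\mathcal Y_t$ with probability at most $(1-\alpha)^r$.

Modulo the period, a family of segments of size polynomial in $r$ approximates every segment of length $\ell$ within $\delta/2$. A union bound over this family and over $t$ proves the lemma for large $r$. ∎
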